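# Sharp Worst-Case Limits of Tuned Energy Management for Series Hybrid Electric Vehicles with Engine Start-Stop System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule-based energy management is often tuned on the same mission on which it is then compared with the optimum. This paper determines what such tuning can guarantee in the series hybrid model of Chen, Pan and Evangelou, which has an affine fuel map, a lossy battery with hard charge limits, and a fuel penalty for each engine start. Loads are sampled, do not exceed the rated engine power, and may include long braking periods. A tuned strategy is any list of $k$ causal controllers with finite preview, of which the best is selected for each mission. For a positive penalty, the least worst-case ratio of tuned to optimal fuel is essentially

$$\rho_k=\tfrac12\Big(1+\theta+\sqrt{1+\theta^2+2\theta/k}\Big),$$

where $\theta$ is an explicit ratio of two fuel prices of battery energy. The lower bound holds up to an error exponentially small in the ratio of battery capacity to penalty. The upper bound is attained by a rule without preview, under three conditions on the vehicle and the sampling period. The case of zero penalty is solved exactly under one condition. The reference vehicle sampled at 1 Hz meets all the conditions. Its ratio is 1.363 with free restarts, whatever the tuning. With penalized restarts it is 2.292 for one setting, and it decreases only to 1.963 as the number of settings grows.

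## Abbreviations

| | |
|---|---|
| CS | Charge Sustaining |
| DP | Dynamic Programming |
| EM | Energy Management |
| HEV | Hybrid Electric Vehicle |
| HPTS | Hysteresis Power Threshold Strategy |
| SOC | State of Charge |
| SRS | Staggered Reserve Strategy |
| SSS | Start-Stop System |

## I. Introduction

A series hybrid electric vehicle (HEV) can burn fuel at one time and use the resulting energy at another. An engine start-stop system (SSS) widens this freedom, at the price of some fuel for every restart. The energy management (EM) controller decides when to run the engine and how much energy to store. Both decisions depend on the road ahead, since stored energy is wasted if braking later fills the battery.

When the whole mission is known, these decisions can be optimized by dynamic programming (DP) or by methods built on convex optimization [2]–[4]. Rule-based strategies [5] are much simpler to implement. Chen, Pan and Evangelou [1] connect the two approaches. From the optimal control of simplified models they derive the hysteresis power threshold strategy (HPTS), a causal rule whose three parameters are tuned by replaying the mission. With the affine fuel map, it uses 0.48%–6.06% more fuel than DP on standard cycles. They suggest it as a benchmark where DP is impractical, and name speed prediction as the next step. It is left open how close to the optimum a tuned rule can be guaranteed to come, with better rules, finer tuning or prediction.

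Guarantees of this kind are the subject of competitive analysis. The choice between idling and restarting alone has optimal deterministic and randomized ratios $2$ and $\mathrm e/(\mathrm e-1)$ [6]. Lu *et al.* [7] find the optimal deterministic ratio for generators with start-up costs, and preview improves their guarantee [7], [8], but these models have no storage. Storage is treated in [9], [10], and online drive mode selection in [11], without start-up costs. These are the closest earlier results. To the author's knowledge, no sharp ratio was available for an engine with a start-up cost coupled to a finite battery.

The present paper finds this ratio, together with its dependence on the amount of tuning. The contributions, all for sampled loads up to the rated engine power, are as follows:

a) For the lossless SSS, the optimal ratio is found exactly under one parameter condition. It does not depend on the number of settings or on the preview.

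b) For the SSS with a restart penalty, no strategy with $k$ settings and finite preview has a ratio below $\rho_k$, up to an explicit exponentially small error.

c) A rule with $k$ settings and no preview, the staggered reserve strategy (SRS), attains $\rho_k$ under three explicit parameter conditions.

d) All the conditions are verified for the vehicle of [1] sampled at 1 Hz.

Two general ideas are borrowed. Tuning is a form of advice, and the passage from a weighted average of controllers to the best of them uses exponential weights [12], in the spirit of Mikkelsen's advice lower bounds [13]. Staggering a family of schedules is familiar from online bidding [14], [15].

Section II gives the model and the problem. Section III states the results, proves the lower bounds, and then introduces and evaluates the SRS. Section IV treats the reference vehicle, and Section V concludes.

## II. Vehicle Model and Problem Formulation

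The powertrain is that of [1], with shorter symbols: $d=P_{PL}$ is the load, $u=P_{SS}$ is the battery branch power, $q=q_{f0}>0$, $\alpha=\alpha_f>0$ and $m=m_p$.

*1) Primary Source Branch:* A running engine delivers the power $d-u\in[0,P_{\max}]$ and burns fuel at the rate $q+\alpha(d-u)$. When the engine is off, $u=d$. Each start costs $m=Kq$, and the engine is off before the mission begins.

*2) Secondary Source Branch:* The power $u$ lies in $[u^-,u^+]$, where $u^-<0<u^+$. The state of charge (SOC) is represented by the energy $E=V_{oc}Q_{\max}(\mathrm{SOC}-\mathrm{SOC}_{\min})$, which must remain in $[0,B]$. It obeys

$$\dot E\le-\varphi(u),\qquad \varphi(u)=\frac{V_{oc}}{2R_b}\left(V_{oc}-\sqrt{V_{oc}^2-4R_bu/\eta_{dc}^{\operatorname{sign}u}}\right).\tag{1}$$

The inequality allows energy to be discarded. The controls constructed below do so only when braking with a full battery, where [1] also uses the mechanical brakes. The proofs need only that $\varphi$ is continuous, strictly increasing and convex, with $\varphi(0)=0$ and $\varphi(u)\ge u$. In particular, its slope is at least 1 for $u\ge0$.

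*3) Overall Model and Tuning Problem:* A *mission* of duration $T$ is a load in $[u^-,P_{\max}]$ that is constant on consecutive samples of length $\delta$. The engine may be switched at any finite set of instants, including within a sample. It is assumed throughout that

$$u^+-u^-\le P_{\max},\qquad B\ge\delta\big(\varphi(u^+)-\varphi(u^-)\big).$$

A control with $N$ starts consumes

$$J=mN+\int_{\text{engine on}}\big(q+\alpha(d-u)\big)\,dt.\tag{2}$$

Let $J^*$ be the infimum of $J$ over all admissible controls for the mission, with the terminal SOC free.

A *setting* with preview $\tau\in[0,\infty)$ is a controller whose actions up to time $t$ depend only on $T$, $E(0)$ and the load up to time $t+\tau$. Its memory and computing power are unrestricted. Once it violates a constraint, it is regarded as burning fuel at an infinite rate.

A *tuned strategy* is a list of $k$ settings, with consumptions $J_1,\dots,J_k$. The HPTS tuned on any finite parameter grid is an example. The quantity of interest, $R_k(\tau)$, is the infimum of the numbers $\rho$ for which some tuned strategy and some constant $C$ satisfy

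$$\min_{1\le i\le k}J_i\le\rho J^*+C\quad\text{for every mission.}\tag{3}$$

An equivalent fuel correction for the terminal SOC, with bounded equivalence factors, is absorbed in $C$. The lower bounds will be proved against charge sustaining (CS) controls, so they also hold for the CS optimum used in [1].

## III. Fundamental Analysis of the Limits of Tuned Energy Management

Some notation is needed first. Let $\bar d=\min(d,u^+)$. Every control burns the amount $\alpha\int(d-\bar d)\,dt$, and the rest of its fuel is called *net fuel*. A running engine has net fuel rate $q+\alpha P$, where $P=\bar d-u\ge0$ is its *optional power*. For $d\le u^+$, define

$$e_d(P)=\varphi(d)-\varphi(d-P),\qquad p(d)=\min_{0<P\le d-u^-}\frac{q+\alpha P}{e_d(P)},\tag{4}$$

with $p(u^-)=\infty$. The integral of $e_{\bar d}(P)$ while the engine runs is called *production*. It is the battery energy saved or added by the optional power, and $p(d)$ is its lowest fuel price at load $d$.

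Convexity of $\varphi$ makes $e_d(P)$ concave in $P$ and nondecreasing in $d$. Hence $p$ is nonincreasing, and it is continuous at 0. Put

$$p_0=p(0),\qquad p_1=p(u^+),\qquad \theta=p_0/p_1,\qquad e=e_{u^+},$$

and let $P_0^*$ and $P_1^*$ attain $p_0$ and $p_1$. Since $e_0(P)\le P$, one has $p_0>\alpha$. Taking $P=P_0^*+u^+$ at $d=u^+$ then shows that $\theta>1$. While the engine runs,

$$\dot E\le-\varphi(\bar d)+e_{\bar d}(P),\qquad q+\alpha P\ge p_1e_{\bar d}(P).\tag{5}$$

Finally, let

$$T_1=\delta\left\lfloor\frac{B}{\delta\varphi(u^+)}\right\rfloor,\qquad Z=\min\{B,\;T_1e(P_1^*)\}.$$

Any amount up to $Z$ can be produced at the price $p_1$ during one discharge of the battery at full power.

**Theorem 1 (lossless SSS).** *Let $m=0$. Suppose that there is a least $\rho\ge\theta$, denoted $\rho^\circ$, such that*

$$p_0\,e\!\left(\frac{(\rho-1)q}{\alpha}\right)\ge\max_{0\le P\le u^+-u^-}\big[p_0e(P)-\rho\alpha P\big],\tag{6}$$

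*and that $(\rho^\circ-1)q/\alpha<u^+$. Then $R_k(\tau)=\rho^\circ$ for all $k$ and $\tau$. If missions are restricted to $d\le u^+$, then $R_k(\tau)=\theta$ without this supposition.*

For $m>0$ and $\rho>\theta$, define

$$\kappa=\frac{k+1}{2k},\qquad \Delta(\rho)=\frac{m}{\rho p_1-p_0},\qquad \rho_k=\frac{1+\theta+\sqrt{1+\theta^2+2\theta/k}}{2}.\tag{7}$$

Thus $\rho_k$ is the root above $\theta$ of $(\rho-1)(\rho-\theta)=\kappa\theta$, and $\rho_1=1+\theta$.

**Theorem 2 (penalized restarts).** *Let $m>0$.*

*a) Let $\rho>\theta$. If an integer $H\ge0$ satisfies*

$$H\Delta(\rho)<Z,\qquad \kappa-\frac{(\rho-1)(\rho-\theta)}{\theta}>\left(\frac\theta\rho\right)^{H},\tag{8}$$

*then $R_k(\tau)\ge\rho$ for every $\tau$, even for missions with $d\le u^+$. If (8) holds with $1/2$ in place of $\kappa$, the bound persists when $k$ grows with $T$, provided $\ln k=o(T)$.*

*b) Put $q'=q+m/\delta$ and $b'=(\rho_k-1)q'/\alpha$. Suppose that*

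$$m\le\delta\min_{0\le P\le-u^-}\big[q+\alpha P-p_1e_0(P)\big],\tag{9a}$$

$$\Delta(\rho_k)\le\delta e_0(P_0^*),\tag{9b}$$

$$b'<u^+\quad\text{and}\quad p_1e(b')\ge q'.\tag{9c}$$

*Then the SRS with $k$ settings and no preview satisfies $\min_iJ_i\le\rho_kJ^*$ on every mission. Condition (9c) is not needed for missions with $d\le u^+$.*

Since $H$ can be taken of order $Z/m$, the two bounds differ by an amount exponentially small in $Z/m$. Conditions (9a) and (9b) hold for every vehicle once $K$ is small enough.

### A. Test missions and the lower bound for the lossless SSS

Fix a large integer $M$ and put $\varepsilon=Z/M$. A *pulse* is one sample whose load $d_\varepsilon$ satisfies $\delta\varphi(d_\varepsilon)=\varepsilon$. The price $p_\varepsilon=p(d_\varepsilon)$ is at most $p_0$ and tends to $p_0$ as $M\to\infty$. A *pause* is a period of zero load of length at least $\sigma+\tau+\delta$, where $q\sigma=m+p_0Z$.

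For $0\le j\le M$, a *round of type $j$* consists of:

1. a pause;
2. a discharge stage with $\int\varphi(d)\,dt=B$, formed by at most one sample of load in $(0,u^+)$ followed by $T_1$ seconds at $u^+$;
3. a pause, and then $j$ pulses, each followed by a pause;
4. braking at $u^-$ for long enough to fill an empty battery.

Zero load is appended to give all types the same duration. A test mission consists of an initial braking stage that fills the battery, $n$ rounds, and a final discharge from $B$ to $E(0)$.

The *comparison control* uses no fuel in a round of type 0. For $j\ge1$, it runs the engine at power $P_1^*$ during the last $j\varepsilon/e(P_1^*)\le T_1$ seconds of the discharge stage. That stage then ends with $E=j\varepsilon\le B$, which covers the pulses. The control is admissible and CS, and its cost in the round is

$$m+p_1j\varepsilon.\tag{10}$$

A setting cannot distinguish type $j$ from type $M$ until more than $\sigma$ seconds into the pause after pulse $j$. In particular, its actions in the discharge stage do not depend on the type.

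The *excess* of a setting in a round is its fuel minus $\rho$ times that of the comparison control.

**Lemma 1.** *Suppose that there are constants $\gamma,Y>0$ with the following property. After any sequence of rounds, and for any probability weights $w_i$, one can choose the next round and numbers $y_i\in[-Y,Y]$ such that $\sum_iw_iy_i\ge\gamma$ and setting $i$ has excess at least $y_i$ in that round, whatever follows. Then some test mission with $n$ rounds satisfies*

$$\min_iJ_i-\rho J^*\ge\gamma n-Y\sqrt{2n\ln k}.\tag{11}$$

*Proof.* Fix $n$, and hence $T$. Let $A_i$ be the sum of the numbers $y_i$ obtained so far, and use weights proportional to $\exp(-\eta A_i)$, where $\eta>0$. By Hoeffding's lemma, each round multiplies $\sum_i\exp(-\eta A_i)$ by at most $\exp(-\eta\gamma+\eta^2Y^2/2)$. After $n$ rounds, every $i$ therefore satisfies

$$A_i\ge\gamma n-\eta Y^2n/2-(\ln k)/\eta.$$

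Optimizing over $\eta$ gives (11). ∎

The right side of (11) is unbounded in $n$, so the hypothesis of Lemma 1 implies $R_k(\tau)\ge\rho$. It is now verified in the two cases needed for Theorem 1.

*1) The Case $\rho<\theta$:* Let $z_i$ be the production of setting $i$ in the discharge stage, capped at $Z$. Its fuel is at least $p_1z_i$ in type 0, and at least $p_1z_i+p_\varepsilon(Z-z_i)$ in type $M$. Combine the resulting bounds on the excess with coefficients $1-p_1/p_\varepsilon$ and $p_1/p_\varepsilon$. The terms in $z_i$ cancel, so one of the two types has weighted excess at least

$$\gamma=p_1Z-\rho\,\frac{p_1}{p_\varepsilon}\,(m+p_1Z).\tag{12}$$

This holds for every $m\ge0$. For $m=0$ and $\rho<\theta$, it is positive when $M$ is large.

*2) The Case $\theta\le\rho<\rho^\circ$:* Put $b=(\rho-1)q/\alpha<u^+$. Since (6) fails, some $P<u^+-u^-$ satisfies

$$p_0e(P)-\rho\alpha P>p_0e(b).\tag{13}$$

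Modify the rounds, using a small $\nu>0$. The discharge stage now drains $B-\delta\varphi(u^+)$ at loads in $[0,\nu]$ and ends with one sample at $u^++\nu$. In that sample every engine must run. After a pause, a *short* round proceeds directly to braking. A *long* round first drains a further $\delta e(P)$ at loads in $[0,\nu]$. The comparison costs are $\delta(q+\alpha\nu)$ and $\delta(q+\alpha P+\alpha\nu)$, respectively.

Let $Q_i$ be the mean optional power of setting $i$ in the special sample. By concavity, its production there is at most $\delta e(Q_i)$. Its fuel is therefore at least $\delta(q+\alpha Q_i)$ in the short round, and at least

$$\delta\big[q+\alpha Q_i+p(\nu)\big(e(P)-e(Q_i)\big)\big]$$

in the long round. Put $Q=\sum_iw_iQ_i$ and use concavity again. Up to errors that vanish uniformly as $\nu\to0$, the two weighted excesses are at least

$$\delta\alpha(Q-b)\quad\text{and}\quad\delta\big[\alpha(Q-b)+p_0e(P)-p_0e(Q)-\rho\alpha P\big].$$

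The first is positive for $Q>b$. The second is positive for $Q\le b$, by (13) and because $p_0e(Q)-\alpha Q$ increases on $[0,u^+]$. Their maximum is continuous on the compact range of $Q$, so it has a positive minimum. Lemma 1 applies for small $\nu$, which proves the lower bounds of Theorem 1.

### B. Lower bound for the SSS with a restart penalty

A setting that meets the pulses with an empty battery must produce energy without knowing how much will be needed. Small amounts require many starts, and large amounts may be wasted. The next lemma shows how far $k$ settings can share this risk.

**Lemma 2.** *Consider at most $k$ nondecreasing sequences $S_i(0),\dots,S_i(M)$ of multiples of $\varepsilon$, with $S_i(0)=0$ and $S_i(j)\ge j\varepsilon$. Let $N_i(j)$ count the strict increases of $S_i$ up to index $j$, and let $w_i$ be probability weights. For $\rho>\theta$, put*

$$r=\frac{\rho p_1}{p_\varepsilon},\qquad \Delta=\frac m{\rho p_1-p_\varepsilon},\qquad \xi=\kappa-(\rho-1)(r-1).$$

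*If an integer $H\ge0$ satisfies $\varepsilon+H\Delta\le Z$ and $r^H(\xi\Delta-r\varepsilon)>\Delta$, then some $j\in\{1,\dots,M\}$ satisfies*

$$\sum_iw_i\big(mN_i(j)+p_\varepsilon S_i(j)\big)>\rho\,(m+p_1j\varepsilon).\tag{14}$$

*Proof.* Suppose that (14) fails for every $j$. Write $\bar N(j)=\sum_iw_iN_i(j)$ and define

$$c(j)=\Delta\big(\bar N(j)-1\big)-j\varepsilon,\qquad v(j)=(r-1)c(j)+\xi\Delta-\varepsilon.$$

Since $\bar N(1)=1$, one has $v(1)=\xi\Delta-r\varepsilon>0$.

Fix $j$ and let $o_i=S_i(j)-j\varepsilon\ge0$. Using $m/p_\varepsilon=(r-1)\Delta$, the failure of (14) becomes

$$(r-1)c(j)+\sum_iw_io_i\le(\rho-1)(r-1)\Delta.\tag{15}$$

Let $W_i=\sum_{l:\,o_l\le o_i}w_l$. Every pair of distinct indices is counted in at least one order, so

$$\sum_iw_iW_i\ge\frac12\Big(1+\sum_iw_i^2\Big)\ge\kappa.\tag{16}$$

This is the only place where $k$ enters. By (15) and (16), the numbers $g_i=\Delta W_i-o_i-\varepsilon$ have weighted mean at least $v(j)$. In particular, $v(j)\le\Delta$ for every $j$.

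If $v(j)>0$, choose $i$ with $g_i\ge v(j)$ and put $j'=j+o_i/\varepsilon+1$. Positivity of $g_i$ gives $(j'-j)\varepsilon<\Delta$. Provided $j'\le M$, every sequence with $o_l\le o_i$ must increase between $j$ and $j'$. Hence

$$\bar N(j')\ge\bar N(j)+W_i,\qquad c(j')\ge c(j)+g_i,\qquad v(j')\ge r\,v(j).$$

Starting from $j=1$, this step can be taken $H$ times because $\varepsilon+H\Delta\le M\varepsilon$. It reaches an index with $v\ge r^Hv(1)>\Delta$, a contradiction. ∎

Now assume (8). Its inequalities are strict, so they also hold for some $\rho'>\rho$. For large $M$, the numerical hypotheses of Lemma 2 then hold with $\rho'$.

Call a setting *eager* in the current round if its engine runs during the discharge stage, or if it has violated a constraint by the end of that stage. An eager setting burns at least $m$ in the round. Indeed, unless it has failed, it either starts the engine in the round or keeps it on throughout the opening pause.

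Any other setting reaches the end $t_0$ of the discharge stage with the engine off and $E=0$. Follow it on the round of type $M$. Let $t_j$ be an instant in the first $\sigma$ seconds of the pause after pulse $j$ at which its engine is off. Let $S_i(j)$ be its production on $[t_0,t_j]$, capped at $Z$ and rounded down to a multiple of $\varepsilon$.

Feasibility gives $S_i(j)\ge j\varepsilon$. Each increase of $S_i$ requires a new start, and each unit produced costs at least $p_\varepsilon$. The setting acts identically on types $j$ and $M$ up to $t_j$, so its fuel on type $j$ is at least

$$mN_i(j)+p_\varepsilon S_i(j).\tag{17}$$

There may be a first index $j$ at which no such $t_j$ exists, or at which a constraint has been violated by the end of those $\sigma$ seconds. The setting has then burned at least $q\sigma\ge m+p_\varepsilon Z$ since $t_{j-1}$. Defining $S_i=Z$ from that index on preserves (17).

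Put $\omega=(\rho'-\rho)/(1+\rho')$. If the eager settings have total weight at least $\omega$, type 0 has weighted excess at least $\omega m$. Otherwise, apply Lemma 2 to the remaining settings with normalized weights. It gives a type $j$ whose weighted fuel exceeds

$$(1-\omega)\rho'(m+p_1j\varepsilon)=(\rho+\omega)(m+p_1j\varepsilon).$$

By (10), the weighted excess is again at least $\omega m$. The quantities (10) and (17) are bounded, so Lemma 1 applies.

If (8) holds with $1/2$ in place of $\kappa$, then $\rho'$, $M$, $\gamma$ and $Y$ can be chosen independently of $k$. The bound (11) then still grows linearly in $n$ when $\ln k=o(T)$. This proves Theorem 2a).

### C. Staggered reserve strategy (SRS)

Equality in (16) requires equal weights and distinct reserves. This suggests giving the $k$ settings evenly staggered reserves.

For $m>0$, let $\rho=\rho_k$ and $\Delta=\Delta(\rho_k)$. By (7),

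$$m+\kappa p_0\Delta=\rho m,\qquad p_0+m/\Delta=\rho p_1.\tag{18}$$

For $m=0$, let $\rho$ be the value in Theorem 1 and let $\Delta=0$. In both cases $\Delta\le\delta e_0(P_0^*)\le B$.

From now on, $t$ indexes samples and $E_t$ is the energy at the end of sample $t$. A sample is *heavy* if $d_t>u^+$, and *light* otherwise. A *block* is a maximal sequence of consecutive heavy samples. Put $q_t=q+m/\delta$ on the first sample of a block and $q_t=q$ on the others, and let $b_t=(\rho-1)q_t/\alpha<u^+$. The nominal battery drain is

$$a_t=\begin{cases}\delta\varphi(d_t),&t\text{ light},\\ \delta\varphi(u^+-b_t)>0,&t\text{ heavy}.\end{cases}$$

All settings compute the same *virtual battery* $x_t$ and its *shortfall* $\ell_t$:

$$x_0=E(0),\qquad x_t=\min\{B,\max(0,x_{t-1}-a_t)\},\qquad \ell_t=\max(0,a_t-x_{t-1}).\tag{19}$$

For $m>0$, the light samples with $\ell_t>0$ are divided into *groups*. The first such sample opens the first group. If the current group was opened at $t'$, a later such sample $t$ opens a new group exactly when some $s$ with $t'<s<t$ satisfies

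$$x_s>B-\Delta\quad\text{and}\quad x_s+\ell_{s+1}+\dots+\ell_t>B.\tag{20}$$

Let $D_t$ be the total shortfall on the light samples of the current group up to $t$. For $i=1,\dots,k$, let $L_i(D)$ be the least point not below $D$ in the grid $\{(j+i/k)\Delta:\ j=0,1,\dots\}$. Setting $i$ follows three rules.

1. In a heavy sample, keep the engine on and use the constant $u\in[0,u^+-b_t]$ given by $\delta\varphi(u)=a_t-\ell_t$.
2. In a light sample with $E_{t-1}\ge a_t$, keep the engine off.
3. In a light sample with $E_{t-1}<a_t$, run the engine once at $u=-P_0^*$, for the duration that gives $E_t=L_i(D_t)-D_t$. For $m=0$ the target is $E_t=0$. Start when the battery empties, or just early enough to finish within the sample if that is sooner.

These rules use only the present and past loads. To check admissibility, consider the *reserve* $h_t=E_t-x_t$, which starts at 0. Rule 1 leaves it unchanged. Rule 2 gives

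$$h_t=\min(h_{t-1}-\ell_t,\;B-x_t).\tag{21}$$

Rule 3 applies exactly when a light sample has $\ell_t>h_{t-1}$, and it resets the reserve to a value in $[0,\Delta]$. By induction, $0\le h_t\le\Delta$, and Rules 1 and 2 respect all limits.

Under Rule 3 the load is positive, and the required production is

$$z_t=E_t-E_{t-1}+a_t=h_t-h_{t-1}+\ell_t\le\Delta+a_t.$$

The production rate is $\varphi(d_t)+e_0(P_0^*)$, so the run fits in the sample. If it starts at $E=0$, the energy rises by at most $\delta e_0(P_0^*)\le B$ and then falls to its target. If it starts sooner, the energy falls without becoming negative and then rises to its target. The engine power is $d_t+P_0^*\le u^+-u^-\le P_{\max}$. Hence the SRS is admissible.

### D. Fuel economy evaluation

The fuel of the SRS is first bounded in terms of the virtual battery. The same expression is then shown to bound the fuel of every control from below.

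*1) Fuel of the SRS:* A run under Rule 3 costs at most $m+p_0z_t$, because $\alpha d_t\le p_0\varphi(d_t)$. Since $\varphi$ has slope at least 1 on $[0,u^+]$, the net fuel of a heavy sample, including any start, is at most

$$\delta(q_t+\alpha b_t)+\alpha\ell_t\le\rho\delta q_t+p_0\ell_t.\tag{22}$$

Let $m>0$ and consider one group, with total shortfall $D>0$. Put $c_t=D_t+h_t\ge0$, taking $D_t=0$ just before the group opens. A run under Rule 3 occurs exactly when $D_t>c_{t-1}$. It produces $c_t-c_{t-1}$ and sets $c_t=L_i(D_t)$.

Between two consecutive such runs in the same group, $c$ is constant. Otherwise, let $s$ be the last sample between them at which it changes. By (21), $c_s=D_s+B-x_s$ and $B-x_s<\Delta$. The next run, at $t$, has $D_t>D_s+B-x_s$. This implies (20), so $t$ would open a new group.

Consequently, setting $i$ produces at most $L_i(D)$ under Rule 3 in the group. Each of its runs after the first corresponds to a different point of its grid below $D$.

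The $k$ grids partition the positive multiples of $\Delta/k$. The mean number of runs over the settings is therefore at most $1+D/\Delta$. The numbers $L_1(D),\dots,L_k(D)$ are the first $k$ multiples of $\Delta/k$ not below $D$, so their mean is at most $D+\kappa\Delta$. By (18), the mean cost of the group is at most

$$m(1+D/\Delta)+p_0(D+\kappa\Delta)=\rho(m+p_1D).$$

Let $G$ be the number of groups. Adding (22) and using $p_0\le\rho p_1$ shows that the mean net fuel of the settings is at most $\rho\Lambda$, where

$$\Lambda=mG+p_1\sum_t\ell_t+\delta\sum_{t\text{ heavy}}q_t.\tag{23}$$

*2) Production of an Arbitrary Control:* Call sample $t$ *scarce* if there is $t''\ge t$ with $\ell_{t''}>0$ and $x_s<B$ for all $t\le s\le t''$. Every sample with a shortfall is scarce.

Consider a maximal sequence $t_0+1,\dots,t_1$ of scarce samples. Either $t_0=0$ or $x_{t_0}=B$, so every control has $E_{t_0}\le x_{t_0}$. Moreover, $x_{t_1}=0$ and the upper limit in (19) is inactive on the sequence. Thus $\sum a_t=x_{t_0}+\sum\ell_t$ there.

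Now use (5), $E_{t_1}\ge0$, and $\delta\varphi(u^+)=a_t+\delta e(b_t)$ on heavy samples. Summing over the sequences, the production $\Pi$ of any admissible control during scarce samples satisfies

$$\Pi\ge\sum_t\ell_t+\delta\sum_{t\text{ heavy, scarce}}e(b_t).\tag{24}$$

*3) The Lossless SSS:* For $m=0$ the reserve is zero and $z_t=\ell_t$. By (22) and (24), the net fuel of the SRS is at most

$$\sum_{t\text{ heavy}}\rho q\delta+p_0\Pi-p_0\delta\sum_{t\text{ heavy, scarce}}e(b_t).$$

Compare this expression, instant by instant, with the net fuel of the arbitrary control, whose optional power is $P$.

- On a light scarce sample, the contribution is zero if that engine is off. Otherwise it is $p_0e_d(P)\le\theta(q+\alpha P)$.
- On a heavy scarce sample, it is $\rho q+p_0e(P)-p_0e(b_t)\le\rho(q+\alpha P)$, by (6).
- On the other heavy samples it is $\rho q$, and on the other light samples it is zero.

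The SRS therefore burns at most $\rho J^*$. Together with Section III-A, this proves Theorem 1.

*4) The SSS with a Restart Penalty:* It remains to show that every control has net fuel at least $\Lambda$. Write its net fuel as $p_1\Pi$ plus a *remainder*. By (5), the remainder accrues at a nonnegative rate, and it includes $m$ for each start.

Concavity of $e$ and (9c) give $p_1e(b_t)\ge q_t$. By (24), it suffices to prove that the remainder is at least

$$mG+\delta\sum_{t\text{ heavy, not scarce}}q_t.\tag{25}$$

This is done by assigning disjoint windows of samples to the groups and to the blocks that are not scarce.

*a) Windows for groups.* Let a group open at $t$, and let the previous one have opened at $t'$. If the virtual battery is full at some index between them, let $s$ be the last such index. Otherwise take $s$ from (20). In both cases $x$ is below $B$ on samples $s+1,\dots,t$. These samples are therefore scarce, and

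$$a_{s+1}+\dots+a_t=x_s+\ell_{s+1}+\dots+\ell_t>B.$$

In the first case $a_s\le0$. In the second, decrease $s$ until $a_s\le0$. This stops at some $s>t'$, because $x_{t'}=0$ whereas the original $x_s$ is positive. It preserves both the scarcity of samples $s+1,\dots,t$ and the inequality $a_{s+1}+\dots+a_t>B$.

The window is $s,\dots,t$. The battery alone cannot serve samples $s+1,\dots,t$, so the engine runs during them. Hence it is either started in the interior of the window or on throughout sample $s$. In the latter event, $d_s\le0$ and (9a) give a remainder of at least $m$ in that sample. The window contributes at least $m$ in both events.

For the first group, take the last index $s\ge1$ before $t$ with $x_s=B$ and argue in the same way. If there is none, use the window $1,\dots,t$. All its samples are scarce and their drain exceeds $E(0)$, so it contains a start. The windows of different groups are disjoint because $s>t'$.

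*b) Windows for blocks.* Two implications follow from (19). If $t$ is scarce and $a_{t+1}>0$, then $t+1$ is scarce. If $t+1$ is scarce and $a_t>0$, then $t$ is scarce. A block is thus either entirely scarce or contains no scarce sample. In the latter case the light sample before it is not scarce either.

For such a block, the window consists of the block and that preceding sample. The engine is on throughout the block, which contributes at least $q\delta$ per sample. In addition, it is either started in the interior of the window or on throughout the preceding sample. This contributes at least $m$, since (9a) implies $q\delta\ge m$. A block that begins the mission pays for the initial start instead. In every case the window contributes at least $\delta\sum q_t$, summed over the block.

Each sample in a group window is either scarce, or light and followed by a scarce sample. No sample in a block window has either property. All the windows are therefore disjoint, and (25) follows.

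The mean net fuel of the $k$ settings is thus at most $\rho_k$ times that of any control. Restoring the common term $\alpha\int(d-\bar d)\,dt$ gives

$$\min_iJ_i\le\frac1k\sum_iJ_i\le\rho_kJ^*,$$

which completes the proof of Theorem 2.

## IV. Numerical Results

The formulas are now evaluated for the vehicle in Table I of [1], with $\delta=1$ s. Its parameters are $q=0.12$ g/s, $\alpha=0.059$ g/kJ, $u^-=-15$ kW, $u^+=30$ kW, $P_{\max}=70$ kW, $V_{oc}=300$ V, $R_b=0.2056\ \Omega$, $\eta_{dc}=0.96$ and $B=1620$ kJ. Then $\varphi(u^-)\approx-13.955$ kW and $\varphi(u^+)\approx33.871$ kW, so the standing assumptions hold.

The minimizers in (4) are $P_0^*=15$ kW and $P_1^*\approx26.7$ kW, which give

$$p_0\approx0.072017\ \text{g/kJ},\qquad p_1\approx0.055756\ \text{g/kJ},\qquad\theta\approx1.2916,\qquad Z\approx1431\ \text{kJ}.$$

For $K=0$, solving (6) gives $\rho^\circ\approx1.3625$, with $(\rho^\circ-1)q/\alpha\approx0.74$ kW. Theorem 1 therefore applies.

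For the value $K=0.8$ used in [1], $m=0.096$ g, and conditions (9) hold for every $k$:

- Since $p_1<\alpha$ and $e_0(P)\le P$, the right side of (9a) equals $q\delta=0.12$ g.
- In (9b), $\Delta(\rho_k)<2.6$ kJ, while $\delta e_0(P_0^*)>13.9$ kJ.
- In (9c), $3.52<b'<4.74$ kW and $p_1e(b')>0.23$ g/s, while $q'=0.216$ g/s.

Take $H=500$ and $\rho=\rho_k-10^{-90}$ in (8). Then $H\Delta(\rho)<1300$ kJ and $(\theta/\rho)^H<1.519^{-500}<10^{-90}$. The left side of the second inequality equals $(\rho_k-\rho)(\rho_k+\rho-1-\theta)/\theta>10^{-90}$. Hence

$$\rho_k-10^{-90}\le R_k(\tau)\le\rho_k.$$

These checks remain valid for $0<K\le0.8$, using the concavity of $e$ for (9c). The resulting values are collected in Table I.

**Table I.** Best possible worst-case ratio of tuned to optimal fuel, for any finite preview.

| Number of settings | 1 | 2 | 10 | $k\to\infty$ |
|---|---|---|---|---|
| $K=0$, loads up to 30 kW | 1.292 | 1.292 | 1.292 | 1.292 |
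| $K=0$, loads up to 70 kW | 1.363 | 1.363 | 1.363 | 1.363 |
| $0<K\le0.8$, either load range | 2.292 | 2.141 | 2.001 | 1.963 |

The ratio jumps at $K=0$, although the simulated differences in [1] shrink with $K$. The two observations are compatible. The missions of Section III-B contain long stops, descents that refill the battery, and rounds in which the optimum burns only a few multiples of $m$. The last row of Table I is a limit on relative guarantees and does not predict consumption on standard cycles. Likewise, the SRS makes very short engine runs, which the model permits because it neglects restart delay.

A substantial absolute gap also occurs on simple missions. The argument for (12) remains valid when the pulses and their pauses are replaced by a steady 3 kW load, with $p(3\ \text{kW})\approx0.06911$ g/kJ in place of $p_\varepsilon$. Apart from the remaining pauses, a round then consists of about 48 s of climbing, an optional 455 s crawl, and a 117 s descent. For $\rho=1$ and $K=0.8$, (12) gives $\gamma>15.3$ g, while the comparison control uses less than 80 g per round. By (11), every tuned strategy is more than 19% above the optimum on some sufficiently long sequence of these two kinds of round.

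## V. Conclusions

This paper has determined the worst-case value of tuning a causal EM rule on the mission, for the series HEV model of [1] with sampled loads up to the rated engine power. Under the stated parameter conditions, tuning does not improve the guarantee when restarts are free. When restarts are penalized, $k$ settings improve it from $1+\theta$ to $\rho_k$, up to an exponentially small error, and the SRS attains this value. Finite preview brings no further improvement beyond that error.

The agreement between the HPTS and DP reported in [1] therefore cannot be extended to all missions by changing the rules, refining the tuning grid or adding a fixed prediction horizon. A stronger guarantee requires a restriction on the missions, or information about the mission that grows with its duration. The sharp ratio for missions on which braking cannot refill the battery remains open.
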